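\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rpub}{\mathcal{R}^{\rm pub}}
\newcommand{\Rpriv}{\mathcal{R}^{\rm priv}}

\title{Proper learning under targeted data poisoning\\ requires secret randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study proper learning when an adversary who knows the test instance may replace a fraction $\eta$ of the $n$ training examples.
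If the learner may output any classifier, showing its random seed to the adversary is known to cost nothing.
The known reduction does not keep the output inside the hypothesis class, which leaves open whether every VC class can be learned properly with a public seed.
We answer this question in the negative.
We construct a class of VC dimension at most three on which every proper learner with a public seed is forced to have error $1-o(1)$, by an adversary who substitutes only $O(\sqrt{n\log n})$ correctly labeled examples.
We then determine what a secret seed achieves.
For classes of VC dimension $d$, the worst-case optimal error of proper learning from large realizable samples is $\Theta(d\eta\log(1/(d\eta)))$ when $d\eta$ is small.
The best general upper bound known before was of order $\sqrt{d\eta}$, up to logarithms.

\vspace{.1in}
\noindent
Data Poisoning, Proper Learning, Public and Private Randomness, VC Dimension, Ramsey Theory
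\end{abstract}

\section{Introduction}
\label{sec:intro}

Training sets are often collected from sources that the analyst does not control.
Someone who can edit a small part of the data may care about only one prediction, such as the decision on a particular loan application.
Such an attack is called \emph{instance-targeted poisoning}.
Overall accuracy offers no protection against it, because the attacker can use a different edit for each target.
What is needed is that most test instances keep their correct labels under \emph{every} small modification of the training set.

The standard defense trains classifiers on disjoint parts of the data and takes a majority vote \cite{LF21}.
Gao, Karbasi and Mahmoody \cite{GKM21} showed that every VC class can be learned when $o(n)$ of the $n$ examples are replaced.
Hanneke, Karbasi, Mahmoody, Mehalel and Moran \cite{HKMMM22} proved that, for realizable distributions, the optimal error under an $\eta$ fraction of replacements is $\Theta(d\eta)$, where $d$ is the VC dimension.

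A majority vote, however, usually lies outside the hypothesis class.
If the class was chosen for interpretability or for cheap evaluation, one wants a \emph{proper} learner, whose output belongs to the class.
Hanneke et al.\ gave deterministic proper learners for classes of bounded projection number, with error $O(d^3\eta)$ for halfspaces.
They listed the characterization of proper robust learning, and the role of randomness, among their open directions.
Chornomaz, Koren, Moran and Waknine \cite{CKMW25} then proved two results that hold for all VC classes.
First, a proper learner whose random seed is \emph{private} attains excess error $\tilde O(\sqrt{d\eta})$, even in the agnostic setting.
Second, any learner with a private seed can be converted, at no loss, into one whose seed is \emph{public}, that is, known to the adversary.
The conversion couples the predictions separately at each test instance, so its output need not belong to the class.
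To our knowledge, it has remained open whether properness and a public seed can always be had together, at any error rate that tends to zero with $\eta$.

In this paper we show that they cannot.
For one fixed class of VC dimension at most three, every proper learner with a public seed fails on almost all test instances, even when $\eta$ is only of order $\sqrt{(\log n)/n}$ (Theorem~\ref{theo:public}).
With a private seed, in contrast, every VC class can be learned properly with error $O(d\eta\log(1/(d\eta)))$ (Theorem~\ref{theo:upper}).
The logarithm is necessary, however large the sample is (Theorem~\ref{theo:lower}).
Table~\ref{tab:summary} shows the resulting picture.

\begin{table}[t]
\begin{center}
\caption{Optimal error for realizable distributions, in the worst case over classes of VC dimension at most $d$, for $d\ge3$, small $d\eta$ and large $n$.}
\label{tab:summary}
\vspace{2mm}
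\begin{tabular}{|l||c|c|}
\hline
 & private seed & public seed\\
\hline\hline
unrestricted output & $\Theta(d\eta)$ \cite{HKMMM22} & $\Theta(d\eta)$ \cite{HKMMM22}\\
\hline
proper output (this paper) & $\Theta\big(d\eta\log\frac{1}{d\eta}\big)$ & $1-o(1)$\\
\hline
\end{tabular}
\end{center}
\end{table}

Proper learning is known to be costly in other models.
It can fail under perturbations of the test instance \cite{MHS19}, and it can require an extra logarithmic factor of samples in ordinary PAC learning \cite{BHMZ20}.
In the present model, the possibility of proper learning depends on whether the seed is kept secret.

Our proofs borrow several techniques.
Ramsey's theorem was used to show that thresholds cannot be learned privately \cite{ALMM19}; see also \cite{BNSV15}.
Our averaging lemma is an elementary finite counterpart of the theory of spreadable random arrays \cite{Kal05}.
We combine it with the discrepancy bound for inner products \cite{CG88}, and with the observation that concentration of measure yields poisoning attacks \cite{MDM19,HKMMM22}.
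The main new ingredient is a class of bounded VC dimension to which all three tools apply.
Our private-seed learner runs the exponential mechanism \cite{MT07} on the labelings of a random subsample, as in \cite{DF20,CKMW25}.
Its analysis uses the fact that a new example splits each labeling in at most two, which was exploited for privacy in \cite{BNS15}, together with the leave-one-out argument of \cite{HLW94}.

We fix the model and explain the idea of the impossibility proof in \S\ref{sec:setup}.
The main result is stated in \S\ref{sec:public}, and private seeds are treated in \S\ref{sec:private}.
Remaining questions are collected in \S\ref{sec:conc}.
Appendix~\ref{app:proof} contains the proofs.

\section{Preliminaries and basic idea}
\label{sec:setup}

We first define the two notions of risk.
We then explain why a public seed is often enough, and what a class must look like to defeat it.

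\subsection{Problem setup}

Let $\cH\subseteq\{0,1\}^{\cX}$ be a nonempty hypothesis class, and write $[n]:=\{1,\dots,n\}$.
A hypothesis $h$ \emph{errs on} an example $z=(x,y)$ if $h(x)\ne y$.
For a distribution $D$ over examples, $L_D(h)$ is the probability that $h$ errs on $z\sim D$.
We call $D$ \emph{realizable} if $\inf_{h\in\cH}L_D(h)=0$.
For two samples $S,S'$ of $n$ examples, $\dist(S,S')$ is the number of positions at which they differ.
The adversary has an integer budget $s\ge1$, and we write $\eta:=s/n$.

A learner $A$ maps a sample $S$ and a random seed $\rho$ to a classifier $A(S;\rho)$.
It may depend on $\cH$, $n$ and $s$, and there is no limit on its running time or on the size of its seed.
It is \emph{proper} if $A(S;\rho)\in\cH$ always.
With $S\sim D^n$, $z\sim D$ and $\rho$ drawn independently, its two risks \cite{GKM21,CKMW25} are
\begin{align*}
\Rpub_{n,s}(A,D)&:=\Pr_{S,z,\rho}\big[\,\exists S':\ \dist(S,S')\le s\text{ and }A(S';\rho)\text{ errs on }z\,\big],\\
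\Rpriv_{n,s}(A,D)&:=\EE_{S,z}\ \sup_{S':\,\dist(S,S')\le s}\ \Pr_\rho\big[A(S';\rho)\text{ errs on }z\big].
\end{align*}
We always have $\Rpriv_{n,s}\le\Rpub_{n,s}$.
For deterministic learners both equal the adversarial risk of \cite{HKMMM22}.
We assume that the quantities above are measurable; the classes in our lower bounds have countable domains and countably many hypotheses.
Total variation distance is denoted by $\TV$.

\subsection{What a public seed can do}

The adversary chooses $S'$ after seeing a public seed, but the distribution $D$ is fixed before the seed is drawn.
The learner can therefore use the seed to break ties among good hypotheses in a way that $D$ cannot anticipate.
For finite classes, the exponential perturbations of \cite{KV05} already suffice.

\begin{prop}
\label{prop:finite}
Every finite class $\cH$ has a proper learner $A$ with $\Rpub_{n,s}(A,D)\le17\,\eta\,(1+\ln|\cH|)$ for all realizable $D$.
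\end{prop}

A lower bound thus has to exhibit a single distribution that is hard for most seeds.
It also has to defeat every way of attaching random priorities to hypotheses, to examples, or to groups of them.

\subsection{Basic idea}
\label{subsec:idea}

The hard distribution lives on a grid with many \emph{layers} and $p$ parallel \emph{strands}.
All labels are $1$, and each hypothesis is $0$ on at least one whole strand.
A proper learner must therefore give up a strand.
This costs only about $1/p$, provided that the adversary cannot influence which strand it is.

We arrange that the strands have no names on which the learner can rely.
Each layer numbers them in its own way.
Two examples reveal how the numberings are related between their layers, but not outside that range.
The learner could use the numbering of a layer in the middle of its sample, but it would then have to select that layer stably.
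A Ramsey argument excludes this and every other strategy.
It provides a set of layers on which, for most seeds, the distribution of the abandoned strand hardly depends on which part of the set is sampled.
On the other hand, two distant parts cannot agree on a preference among the strands, since their numberings differ by an inner product of which each part knows only one factor.

It follows that the abandoned strand is nearly uniform \emph{even after the seed is fixed}.
Its randomness must then come from the training set, and by concentration of measure about $\sqrt{n\log p}$ replacements can steer it to the strand of the test instance.

\section{Impossibility of proper learning with a public seed}
\label{sec:public}

The main result of the paper is the following.

\begin{theo}
\label{theo:public}
There is a class $\cH^\star$ of VC dimension at most $3$ with the following property.
For every $n\ge2$, every budget $s\ge2\sqrt{n\ln(2n)}$ and every proper learner $A$ for $\cH^\star$, there is a realizable distribution $D$ with finite support such that
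\begin{align*}
\Rpub_{n,s}(A,D)\ \ge\ 1-8\sqrt{\frac{\ln(2n)}{n}}.
\end{align*}
This holds even if the adversary may only insert examples from the support of $D$.
\end{theo}

By the last sentence, the poisoned sample is correctly labeled and is still consistent with a member of the class.

\subsection{The hypothesis class}

For a prime $p$ and an integer $L\ge1$, let $\cX_{p,L}:=[L]\times\FF_p^L\times\FF_p$.
We call the first coordinate of an instance its \emph{layer}.
For $u,v\in\FF_p^L$, $t\in[L]$ and $c\in\FF_p$, put
\begin{align*}
w_t(u,v):=(u_1,\dots,u_t,v_{t+1},\dots,v_L),\qquad
\sigma_t(u,v):=\sum_{i\le t}u_iv_i,\qquad
x_{u,v}(t,c):=\big(t,\ w_t(u,v),\ c+\sigma_t(u,v)\big).
\end{align*}
The pairs $(t,w_t(u,v))$ trace the route between $v$ and $u$ in a butterfly network.
The \emph{band} of $(u,v)$ is the set of all $x_{u,v}(t,c)$, and its \emph{strand} $c$ is $\{x_{u,v}(t,c):t\in[L]\}$.

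The domain of $\cH^\star$ is the disjoint union of all the sets $\cX_{p,L}$.
For each $p$, $L$, $u$, $v$ and $c$, the class contains the hypothesis
\begin{align*}
h_{u,v,c}:=\text{the indicator of the band of $(u,v)$ with its strand $c$ removed}.
\end{align*}
The next lemma says that, inside any one band, the class is very simple.

\begin{lemm}
\label{lemm:band}
For every band $(u,v)$ in $\cX_{p,L}$ and every $h\in\cH^\star$, there are a possibly empty interval $J\subseteq[L]$ and an element $c_0\in\FF_p$ such that
\begin{align*}
h(x_{u,v}(t,c))=1\iff t\in J\text{ and }c\ne c_0.
\end{align*}
Moreover, $\cH^\star$ has VC dimension at most $3$.
\end{lemm}

\subsection{Separation of public and private seeds}

Theorem~\ref{theo:public} and Theorem~\ref{theo:upper} below immediately give the following.

\begin{coro}
Suppose that the budget satisfies $s\ge2\sqrt{n\ln(2n)}$ and $s=o(n)$.
With the infimum taken over proper learners for $\cH^\star$ and the supremum over realizable distributions,
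\begin{align*}
\lim_{n\to\infty}\inf_A\sup_D\Rpriv_{n,s}(A,D)=0,
\qquad
\lim_{n\to\infty}\inf_A\sup_D\Rpub_{n,s}(A,D)=1.
\end{align*}
\end{coro}

Hence no conversion from private to public seeds, such as the one in \cite{CKMW25}, can preserve both properness and a nontrivial error guarantee.
Since realizable distributions are a special case, the same is true in the agnostic setting.

\section{Optimal proper learning via a private seed}
\label{sec:private}

We now let the learner hide its seed.
Earlier general proper learners draw a subsample so small that it probably contains no poisoned example.
A subsample of size $k$ is contaminated with probability about $k\eta$ and supports accuracy about $d/k$, which leads to the rate $\sqrt{d\eta}$.
We use a subsample of size about $1/\eta$ and accept that it is contaminated with constant probability.
The point is that each poisoned example multiplies a suitable bound on the error probability by at most three.

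For a sequence $R=(z_1,\dots,z_k)$ of examples, the \emph{error pattern} of $h$ on $R$ is the vector $\tau\in\{0,1\}^k$ with $\tau_i=1$ exactly when $h$ errs on $z_i$.
We write $|\tau|$ for its number of ones.

\begin{algorithm}[t]
\caption{Proper learner with a private seed}
\label{alg:private}
\begin{algorithmic}[1]
\REQUIRE sample $S$ of size $n$, budget $s$
\STATE Form $I\subseteq[n]$ by keeping each index independently with probability $q:=1/(s+1)$.
\STATE List the distinct error patterns of the members of $\cH$ on the subsample $S_I$.
\STATE Draw one pattern $\tau$ from the list, with probability proportional to $2^{-|\tau|}$.
\ENSURE any $h\in\cH$ whose error pattern on $S_I$ is $\tau$
\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{theo:upper}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$, and let $1\le s\le n$.
For every realizable $D$, Algorithm~\ref{alg:private} satisfies
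\begin{align*}
\Rpriv_{n,s}(A,D)\ \le\ 121\,d\eta\,\log_2\Big(e+\frac{e}{d\eta}\Big).
\end{align*}
\end{theo}

For halfspaces in $\RR^d$, for example, a proper learner reaches any fixed accuracy while a fraction $\eta=\Omega(1/d)$ of the data is poisoned, with no margin assumption.
The deterministic proper learner of \cite{HKMMM22} guarantees this for $\eta$ of order $1/d^3$.
The order $1/d$ is optimal, because the lower bound $\Omega(d\eta)$ of \cite{HKMMM22} also covers private seeds.

The bound in Theorem~\ref{theo:upper} exceeds the optimal rate for unrestricted learners by a logarithmic factor.
For general classes this factor is the true price of properness.

\begin{theo}
\label{theo:lower}
For every $d\ge1$ there is a class $\cH_d$ of VC dimension at most $d$ with the following property.
Whenever $d\eta\le2^{-20}$, for every proper learner $A$ there is a realizable $D$ such that
\begin{align*}
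\Rpriv_{n,s}(A,D)\ \ge\ \frac{d\eta}{160}\log_2\frac{1}{d\eta}-e^{-n\eta^2/2}.
\end{align*}
\end{theo}

For fixed $\eta$ the last term vanishes as $n$ grows.
So this logarithmic loss, unlike the one in ordinary proper PAC learning, cannot be removed by collecting more data.

\section{Conclusions and future works}
\label{sec:conc}

We determined the worst-case error of proper learning of VC classes under targeted poisoning, for realizable distributions and large samples.
With a private seed, properness costs a logarithmic factor.
With a public seed, it can make learning impossible.

Several questions are not settled here.
We do not characterize the individual classes that can be learned properly with a public seed, and we do not know whether a budget far below $\sqrt n$ is fatal for some VC class.
Our bound for halfspaces uses a private seed, so it does not determine the exponent of $d$ for deterministic proper learners, which was also asked for in \cite{HKMMM22}.
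Finally, Algorithm~\ref{alg:private} is not computationally efficient in general.

\appendix

\section{Proofs}
\label{app:proof}

We use the following classical facts.

\begin{prop}
\label{prop:tools}
\mbox{}
\begin{enumerate}
\item[(a)] (Ramsey \cite{Ram30}.) For all positive integers $k,C,M$ there is an $L$ such that, for every coloring of the $k$-subsets of $[L]$ with $C$ colors, some $M$-subset of $[L]$ has all its $k$-subsets of the same color.
\item[(b)] (McDiarmid \cite{McD89}.) Let $S$ have $n$ independent coordinates, and let $f$ change by at most $1$ when one coordinate is changed. For $t\ge0$, each of the events $f(S)-\EE f\ge t$ and $f(S)-\EE f\le-t$ has probability at most $e^{-2t^2/n}$.
\item[(c)] (Sauer \cite{Sau72}.) A class of VC dimension at most $d$, where $d\ge1$, has at most $\sum_{i\le d}\binom{k}{i}\le(e+ek/d)^d$ error patterns on $k$ examples.
\end{enumerate}
\end{prop}

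Apply (b) to $f(S)=\dist(S,E):=\min_{S'\in E}\dist(S,S')$, where $\Pr[S\in E]\ge\alpha>0$.
The lower tail with $t=\EE f$ gives $\EE f\le\sqrt{(n/2)\ln(1/\alpha)}$.
The upper tail then gives, for $0<\beta<1$,
\begin{align}
\label{eq:blowup}
\Pr\Big[\dist(S,E)>\sqrt{\tfrac n2\ln\tfrac1\alpha}+\sqrt{\tfrac n2\ln\tfrac1\beta}\,\Big]\le\beta.
\end{align}

\subsection{Public seeds}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\err_S(h)$ be the number of errors of $h$ on $S$.
The seed consists of independent exponential variables $\xi_h$, $h\in\cH$, of mean $1$.
The learner minimizes $\err_S(h)-2s\xi_h$.
Let $\hat h$ be its output on the clean sample $S$.

Fix $h$ and condition on $S$ and on all $\xi_{h'}$ with $h'\ne h$.
Let $\theta:=\max_{h'\ne h}\{\xi_{h'}+(\err_S(h)-\err_S(h'))/(2s)\}$.
Then $\hat h=h$ if $\xi_h>\theta$.
Replacing $s$ examples changes each error count by at most $s$, so the adversary can cause the output $h$ only if $\xi_h\ge\theta-1$.
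Since $\Pr[\xi_h\ge\theta-1]\le e\Pr[\xi_h>\theta]$, a union bound over $h$ gives $\Rpub_{n,s}\le e\,\EE L_D(\hat h)$.

Some hypothesis is almost surely consistent with $S$, so $\EE\,\err_S(\hat h)\le2s\,\EE\max_h\xi_h\le2s(1+\ln|\cH|)$.
Also, for each $h$,
\begin{align*}
\EE\, e^{nL_D(h)/2-\err_S(h)}=e^{nL_D(h)/2}\big(1-(1-e^{-1})L_D(h)\big)^n\le1,
\end{align*}
and therefore $\EE\max_h\{nL_D(h)/2-\err_S(h)\}\le\ln|\cH|$.
Together these give $\EE L_D(\hat h)\le6\eta(1+\ln|\cH|)$, and $6e\le17$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:band}]
If $h$ belongs to another pair $(p,L)$, take $J=\emptyset$.
Otherwise $h=h_{u',v',c'}$, and we take $J:=\{t:w_t(u,v)=w_t(u',v')\}$.
Thus $t\in J$ exactly when $u_{\le t}=u'_{\le t}$ and $v_{>t}=v'_{>t}$.
The first condition is preserved when $t$ decreases and the second when $t$ increases, so $J$ is an interval.
If $a<b$ lie in $J$, then $u_i=u'_i$ and $v_i=v'_i$ for $a<i\le b$.
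Hence $\sigma_t(u',v')-\sigma_t(u,v)$ takes a single value $\Delta$ on $J$, and the first claim holds with $c_0=c'+\Delta$.
(If $J$ is empty, any $c_0$ will do.)

Suppose that four instances are shattered.
They can all be labeled $1$, so they lie in one band.
Write them as $x_{u,v}(t_i,c_i)$ with $t_1\le t_2\le t_3\le t_4$.
If a hypothesis labels the first and the last by $1$, its interval contains all four layers.
The labeling $(1,0,0,1)$ then forces $c_2=c_3$, while $(1,1,0,1)$ forces $c_2\ne c_3$.
This is a contradiction.
\end{proof}

The next lemma is the Ramsey argument of \S\ref{subsec:idea}.
For sets of integers, $B<B'$ means $\max B<\min B'$.

\begin{lemm}
\label{lemm:ramsey}
For all integers $\ell>n\ge1$ and every $\delta>0$ there is an $L$ with the following property.
Suppose that each $n$-subset $T$ of $[L]$ is assigned a vector $V_T$ in the unit ball of a real Hilbert space.
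Then there are nonempty sets $B_1<\dots<B_\ell$ in $[L]$, all of the same size, such that
\begin{align*}
\|\bar V_I-\bar V_{I'}\|\le\delta\qquad\text{for all $n$-subsets }I,I'\subseteq[\ell].
\end{align*}
Here $\bar V_I$ is the average of $V_T$ over the sets $T$ that consist of one element of $B_i$ for each $i\in I$.
\end{lemm}

\begin{proof}
Let $\kappa:=\delta^2/(32n^2)$ and $m:=\lceil1/\kappa\rceil$.
Color each set $U=\{t_1<\dots<t_{n+1}\}$ by the vector
\begin{align*}
\Big(\big\lfloor\langle V_{U\setminus\{t_i\}},V_{U\setminus\{t_{i+1}\}}\rangle/\kappa\big\rfloor\Big)_{i\in[n]}.
\end{align*}
The number of colors is bounded in terms of $n$ and $\kappa$.
By Proposition~\ref{prop:tools}(a), if $L$ is large in terms of $n,\ell,\delta$, there is a monochromatic set of size $\ell m$.
Split it into consecutive blocks $B_1<\dots<B_\ell$ of size $m$.
There are numbers $\gamma_i\in[-1,1]$ such that, for every $U$ inside this set, the $i$th inner product above is within $\kappa$ of $\gamma_i$.

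Suppose first that the increasing enumerations of $I$ and $I'$ differ only at position $i$, where they select the blocks $B$ and $B'$.
Fix one element in each of the $n-1$ common blocks.
For $t\in B\cup B'$, let $f(t)$ be the vector assigned to these elements together with $t$.
Any two distinct $t,t'\in B\cup B'$ occupy positions $i$ and $i+1$ when added to the fixed elements, so $|\langle f(t),f(t')\rangle-\gamma_i|\le\kappa$.
Put $\epsilon_t=1$ on $B$ and $\epsilon_t=-1$ on $B'$.
Since $\sum_t\epsilon_t=0$,
\begin{align*}
\Big\|\frac1m\sum_t\epsilon_tf(t)\Big\|^2
=\frac1{m^2}\sum_{t,t'}\epsilon_t\epsilon_{t'}\big(\langle f(t),f(t')\rangle-\gamma_i\big)
\le4\kappa+\frac4m\le8\kappa,
\end{align*}
where $4/m$ accounts for the $2m$ diagonal terms.
Averaging over the fixed elements gives $\|\bar V_I-\bar V_{I'}\|\le\sqrt{8\kappa}$.

Any $I$ can be turned into $[n]$ by at most $n$ such steps: lower its smallest element to $1$, its next element to $2$, and so on.
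Hence any two averages are within $2n\sqrt{8\kappa}=\delta$ of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:public}]
Choose a prime $p$ with $n^2<p\le2n^2$.
Put
\begin{align*}
\varepsilon:=\frac{1}{4pn},\qquad\delta:=\frac{\varepsilon^2}{2},\qquad N:=\frac{n^2}{\varepsilon},
\end{align*}
and choose a positive integer $r$ with $p^{-r/2}\le\delta$.
Let $L$ be given by Lemma~\ref{lemm:ramsey} for $n$, $\delta$ and $\ell:=N+r+n$.
All examples below have their instance in $\cX_{p,L}$ and have label $1$.

\medskip\noindent\emph{Step 1: the abandoned strand.}
Let $S$ be a sample contained in the band of $(u,v)$, with smallest layer $a(S)$ and largest layer $b(S)$.
Abbreviate these by $a$ and $b$.
The examples at these two layers reveal $v_{>a}$ and $u_{\le b}$.
Thus $S$ alone determines $w_t=w_t(u,v)$ and $\sigma_t-\sigma_a=\sum_{a<i\le t}u_iv_i$ for all $a\le t\le b$.
Let $j(S,\rho)$ be the first $j$, in a fixed ordering of $\FF_p$, such that
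\begin{align*}
A(S;\rho)\big(t,\ w_t,\ j+\sigma_t-\sigma_a\big)=0\qquad\text{for all }a\le t\le b.
\end{align*}
Such a $j$ exists, because $A$ is proper and so, by Lemma~\ref{lemm:band}, its output vanishes on a whole strand.
The value $j(S,\rho)$ does not depend on which band containing $S$ was used to define it.
Set
\begin{align}
\label{eq:strand}
c_{u,v}(S,\rho):=j(S,\rho)-\sigma_{a(S)}(u,v).
\end{align}
Then
\begin{align}
\label{eq:errs}
A(S;\rho)\big(x_{u,v}(t,c)\big)=0
\qquad\text{whenever } c=c_{u,v}(S,\rho)\text{ and }a(S)\le t\le b(S).
\end{align}

\medskip\noindent\emph{Step 2: distant samples are nearly uncorrelated.}
Let $\chi(y):=\exp(2\pi\mathrm{i}\,y/p)$ for $y\in\FF_p$.
Draw independently the seed $\rho$, uniform $u,v\in\FF_p^L$, and a uniform $k\in\FF_p\setminus\{0\}$.
The square-integrable complex functions of $(\rho,u,v,k)$ form a real Hilbert space under $\langle f,g\rangle:=\mathrm{Re}\,\EE[f\bar g]$.

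For an $n$-subset $T\subseteq[L]$, let $S_T$ be the random sample with instances $(t,w_t(u,v),j_t)$, $t\in T$, listed in uniformly random order, where the $j_t$ are independent and uniform in $\FF_p$.
Define
\begin{align*}
V_T(\rho,u,v,k):=\EE\,\chi\big(k\,c_{u,v}(S_T,\rho)\big),
\end{align*}
where the expectation is only over the order and the $j_t$.
Clearly $\|V_T\|\le1$.
With $a=\min T$ and $b=\max T$, equation \eqref{eq:strand} shows that
\begin{align}
\label{eq:factor}
V_T=\chi\big(-k\sigma_a(u,v)\big)\,F_T(\rho,k,u_{\le b},v_{>a})
\end{align}
for a function $F_T$ with $|F_T|\le1$.

Let $T'>T$ be another $n$-subset, with $a'=\min T'$, and let $G:=\{b+1,\dots,a'\}$.
By \eqref{eq:factor},
\begin{align*}
V_T\overline{V_{T'}}=\chi\Big(k\sum_{a<i\le b}u_iv_i\Big)\ \chi\Big(k\sum_{i\in G}u_iv_i\Big)\ F_T\,\overline{F_{T'}}.
\end{align*}
Condition on all variables except $u_G$ and $v_G$.
The first factor becomes a constant of modulus one, $F_T$ becomes a function of $v_G$ alone, and $F_{T'}$ becomes a function of $u_G$ alone.
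Since $k\ne0$, the $p^{|G|}\times p^{|G|}$ matrix with entries $\chi(k\sum_{i\in G}u_iv_i)$ has orthogonal rows, and so its operator norm is $p^{|G|/2}$.
The two functions, viewed as vectors, have Euclidean norm at most $p^{|G|/2}$ each.
The conditional expectation therefore has modulus at most $p^{3|G|/2}/p^{2|G|}$, and
\begin{align}
\label{eq:orth}
|\langle V_T,V_{T'}\rangle|\le p^{-(\min T'-\max T)/2}.
\end{align}

\medskip\noindent\emph{Step 3: the abandoned strand is nearly uniform for a fixed seed.}
Apply Lemma~\ref{lemm:ramsey} to the vectors $V_T$.
The resulting blocks depend on the learner, but not on the values of $\rho,u,v,k$.
Let $I^\star$ index the last $n$ blocks.
For an $n$-subset $I\subseteq[N]$, at least $r$ blocks separate $I$ from $I^\star$.
Averaging \eqref{eq:orth} gives $|\langle\bar V_I,\bar V_{I^\star}\rangle|\le\delta$, and hence
\begin{align}
\label{eq:small}
\|\bar V_I\|^2=\langle\bar V_I,\bar V_I-\bar V_{I^\star}\rangle+\langle\bar V_I,\bar V_{I^\star}\rangle\le2\delta=\varepsilon^2.
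\end{align}

Let $Y:=B_1\cup\dots\cup B_N$.
Let $\tilde D_{u,v}$ be the distribution of $(x_{u,v}(t,c),1)$ for independent uniform $t\in Y$ and $c\in\FF_p$.
Let $D_{u,v}$ be the same distribution conditioned on $c\ne0$.
Then $D_{u,v}$ is realized by $h_{u,v,0}$, and $\TV(D_{u,v},\tilde D_{u,v})=1/p$.
Define
\begin{align*}
W(\rho,u,v,k):=\EE_{S\sim\tilde D_{u,v}^n}\,\chi\big(k\,c_{u,v}(S,\rho)\big).
\end{align*}
The layers of $S$ fall into $n$ distinct blocks except with probability at most $n^2/N=\varepsilon$, and this probability does not depend on $(\rho,u,v,k)$.
Given that these blocks are indexed by $I$, the sample is distributed as $S_T$, where $T$ has one uniform element in each of them.
By \eqref{eq:small}, we get $\|W\|\le2\varepsilon=1/(2pn)$.

For fixed $(\rho,u,v)$, let $\tilde\mu$ and $\mu$ be the distributions of $c_{u,v}(S,\rho)$ under $S\sim\tilde D_{u,v}^n$ and $S\sim D_{u,v}^n$, respectively.
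Let $\nu$ be the uniform distribution on $\FF_p$.
Fourier inversion gives $|\tilde\mu(c)-1/p|\le\frac1p\sum_{k\ne0}|W(\rho,u,v,k)|$ for every $c$.
Also $\TV(\mu,\tilde\mu)\le n/p$.
Consequently,
\begin{align}
\label{eq:tv}
\EE_{\rho,u,v}\,\TV(\mu,\nu)\le\frac np+\frac{p-1}{2}\,\|W\|.
\end{align}

\medskip\noindent\emph{Step 4: the attack.}
Draw $\rho,u,v$ as above.
Then draw $S\sim D_{u,v}^n$ and, independently, a test example $(x_{u,v}(t,c),1)\sim D_{u,v}$.
Let $s_0:=\lfloor2\sqrt{n\ln(2n)}\rfloor\le s$.
We exclude three events.

The first is that $\mu(c)<1/(2p)$.
At most $2p\,\TV(\mu,\nu)$ elements of $\FF_p$ have this property, and $c$ is uniform on $p-1$ values.
By \eqref{eq:tv}, the event has probability at most $2n/(p-1)+p\|W\|\le3/n$.

For the second event, let
\begin{align*}
E:=\big\{S'\in(\operatorname{supp}D_{u,v})^n:\ c_{u,v}(S',\rho)=c\big\}.
\end{align*}
The event is that $\mu(c)\ge1/(2p)$ but $\dist(S,E)>s_0$.
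Given $(\rho,u,v,c)$ with $\mu(c)\ge1/(2p)$, the sample $S$ has independent coordinates and $\Pr[S\in E]=\mu(c)\ge1/(4n^2)$.
Use \eqref{eq:blowup} with $\alpha=1/(4n^2)$ and $\beta=1/n$.
The radius there is at most $2\sqrt{n\ln(2n)}$, and distances are integers, so this event has probability at most $1/n$.

The third event is that at most $s_0$ examples of $S$ have layer $\le t$, or that at most $s_0$ have layer $\ge t$.
The $n+1$ layers are exchangeable, so its probability is at most $2(s_0+1)/(n+1)$.

If none of these events occurs, the adversary chooses $S'\in E$ with $\dist(S,S')\le s_0$.
An example of layer $\le t$ and an example of layer $\ge t$ are left unchanged, so $a(S')\le t\le b(S')$.
By \eqref{eq:errs}, $A(S';\rho)$ errs on the test example.
Therefore, for $n\ge2$,
\begin{align*}
\EE_{u,v}\,\Rpub_{n,s}(A,D_{u,v})\ \ge\ 1-\frac{2s_0+6}{n}\ \ge\ 1-8\sqrt{\frac{\ln(2n)}{n}}.
\end{align*}
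Some fixed pair $(u,v)$ attains this bound, and the attack inserts only examples from the support of $D_{u,v}$.
\end{proof}

\subsection{Private seeds}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
For a finite sequence $R$ of examples, let $Z(R):=\sum_\tau2^{-|\tau|}$, where the sum is over the distinct error patterns of $\cH$ on $R$.
For an example $z$, let $Z_z(R)$ be the same sum for the subclass of hypotheses that err on $z$, and put $\psi(R,z):=Z_z(R)/Z(R)$.
These quantities do not depend on the order of $R$.
Given that its subsample is $R$, Algorithm~\ref{alg:private} errs on $z$ with probability at most $\psi(R,z)$, whichever representative it outputs.

When an arbitrary example $z'$ is appended to $R$, each pattern has one or two extensions.
Their total weight is between $1/2$ and $3/2$ times the original weight.
This applies to $\cH$ and to every subclass, so
\begin{align}
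\label{eq:append}
\tfrac12Z(R)\le Z(R,z')\le\tfrac32Z(R),\qquad\psi((R,z'),z)\le3\,\psi(R,z).
\end{align}

Let $S'$ differ from $S$ on a set $C$ of at most $s$ positions.
By \eqref{eq:append}, $\psi(S'_I,z)\le3^{|I\cap C|}\psi(S_{I\setminus C},z)$.
The sets $I\cap C$ and $I\setminus C$ are independent, and the latter is distributed as $I$ conditioned on $I\cap C=\emptyset$.
Hence
\begin{align}
\label{eq:dominate}
\Pr_\rho[A(S';\rho)\text{ errs on }z]
\le\Big(\frac{1+2q}{1-q}\Big)^{s}\,\EE_I\psi(S_I,z)
=\Big(1+\frac3s\Big)^s\,\EE_I\psi(S_I,z)
\le e^3\,\EE_I\psi(S_I,z).
\end{align}
The right side does not depend on $S'$.
It remains to bound its expectation over the clean data.

Let $T=(z_1,\dots,z_k)\sim D^k$, and let $T_{-i}$ be $T$ without $z_i$.
Let $\mu(\tau):=2^{-|\tau|}/Z(T)$ be the distribution on the error patterns on $T$.
The patterns counted by $Z_{z_i}(T_{-i})$ correspond bijectively to the patterns on $T$ with $\tau_i=1$.
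Thus $Z_{z_i}(T_{-i})=2Z(T)\,\mu(\tau_i=1)$.
By \eqref{eq:append}, $Z(T_{-i})\ge\frac23Z(T)$, and so
\begin{align*}
\sum_{i\in[k]}\psi(T_{-i},z_i)\le3\,\EE_{\tau\sim\mu}|\tau|.
\end{align*}
The entropy of $\mu$, in bits, equals $\EE_\mu|\tau|+\log_2Z(T)$.
By Proposition~\ref{prop:tools}(c) it is at most $f(k):=d\log_2(e+ek/d)$.
Realizability implies that the zero pattern occurs almost surely, so $Z(T)\ge1$ and $\EE_\mu|\tau|\le f(k)$.
By exchangeability, $\EE\,\psi(T_{-k},z_k)\le3f(k)/k$.

Now take $k=|I|+1$.
Let $M:=(n+1)q$, and let $X$ be binomial with parameters $n+1$ and $q$.
The identity $\binom nj/(j+1)=\binom{n+1}{j+1}/(n+1)$ and the concavity of $f\ge0$ give
\begin{align*}
\EE\,\frac{f(|I|+1)}{|I|+1}\le\frac{\EE f(X)}{M}\le\frac{f(M)}{M}.
\end{align*}
With \eqref{eq:dominate}, this yields $\Rpriv_{n,s}\le3e^3\,x\log_2(e+e/x)$ for $x:=d/M$.
The function $x\log_2(e+e/x)$ is increasing, and $x=d(s+1)/(n+1)\le2d\eta$.
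The theorem follows because $6e^3\le121$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We build a weighted tree in which the learner has to choose a path.
At each depth it either takes a heavy node, or lets the adversary double the cost of what lies below.

\medskip\noindent\emph{Step 1: the trees and the class.}
Fix an integer $K\ge1$.
For $t\in[K]$ put
\begin{align*}
\beta_t:=\frac1{t(t+1)},\qquad R_t:=t(t+1)2^{K-t},\qquad N_t:=2^{R_t+1}-1,
\end{align*}
and put $\beta_{K+1}:=1$ and $N_{K+1}:=2$.
The nodes of the tree are the strings $a=(a_1,\dots,a_t)$ with $1\le t\le K+1$ and $a_l\in[N_l]$.
The leaves are the strings of length $K+1$.
A node of length $t$ has weight
\begin{align*}
\omega(a):=\beta_t\lfloor\log_2a_t\rfloor.
\end{align*}
All prefixes of $(1,\dots,1)$ have weight zero, and every weight is at most $2^{K-1}$.
Since $\sum_tR_t\le8\cdot2^K$, there are at most $2^{8\cdot2^K+K+2}$ nodes.
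The total weight is therefore at most $2^{8\cdot2^K+2K+1}\le2^{10\cdot2^K}$.

The $K$th component of the domain consists of an anchor $o_K$ and of the pairs $(i,a)$, where $i\in[d]$ and $a$ is a node.
A hypothesis of this component is given by leaves $\theta^1,\dots,\theta^d$.
It equals $1$ at $o_K$ and at each $(i,a)$ for which $a$ is a prefix of $\theta^i$, and it equals $0$ everywhere else.
Let $\cH_d$ consist of the hypotheses of all components, on the disjoint union of their domains.

A shattered set lies in one component.
If it has at least two points, it does not contain the anchor, since a hypothesis that is $1$ at a node is $1$ at the anchor.
It contains at most one node for each $i$: two incomparable nodes cannot both be labeled $1$, and a node cannot be labeled $1$ without its prefixes.
So the VC dimension is at most $d$.

\medskip\noindent\emph{Step 2: moving a node by a cheap automorphism.}
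To each node $a$ of length $t$ we assign a node $a'$ of the same length.
If $a_l=1$ for some $l<t$, let $a':=a$.
Otherwise let $a'_l:=\lfloor a_l/2\rfloor$ for $l<t$.
In this case let $a'_t:=a_t$ if $t\le K$, and let $a'_t$ be uniformly random in $\{1,2\}$ if $t=K+1$.

Define a map $g_a$ on nodes as follows.
The $l$th coordinate of $g_a(b)$ is obtained from $b_l$ by interchanging the values $a_l$ and $a'_l$ if $l\le t$ and $b_{<l}=a_{<l}$; otherwise it is $b_l$.
This is an automorphism of the unweighted tree, and $g_a(a)=a'$.
The weight of a node depends only on its length and its last coordinate.
At each depth $l$, the map changes the last coordinate of at most two nodes, and it changes their weights by $\beta_l$ each.
Thus
\begin{align}
\label{eq:cheap}
\sum_b|\omega(g_a(b))-\omega(b)|\le2\sum_{l\le K+1}\beta_l\le4.
\end{align}

We claim that every leaf $\theta$ satisfies
\begin{align}
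\label{eq:cover}
\sum_a\omega(a)\Pr[a'\text{ is a prefix of }\theta]\ge2^{K-1}.
\end{align}
If $l\le K$ and $\theta_l<2^{R_l}$, then both $2\theta_l$ and $2\theta_l+1$ belong to $[N_l]$.
Suppose that $\theta_t\ge2^{R_t}$ for some $t\le K$, and take the first such $t$.
The $2^{t-1}$ nodes of length $t$ with $a_l\in\{2\theta_l,2\theta_l+1\}$ for $l<t$ and $a_t=\theta_t$ all have $a'=\theta_{\le t}$.
Each has weight $\beta_tR_t=2^{K-t}$, which gives \eqref{eq:cover}.
If there is no such $t$, take the $2^K$ leaves with $a_l\in\{2\theta_l,2\theta_l+1\}$ for $l\le K$ and $a_{K+1}=2$.
Each has weight $1$ and satisfies $a'=\theta$ with probability $1/2$, which again gives \eqref{eq:cover}.

\medskip\noindent\emph{Step 3: the distributions and the attack.}
Let $K$ be the largest integer with $2^{10\cdot2^K}\le1/(d\eta)$.
Then $K\ge1$ and $2^K>\frac1{20}\log_2(1/(d\eta))$.
Let $P$ be the distribution on the $K$th component that gives mass $\eta\,\omega(a)/4$ to each $(i,a)$ and the remaining mass, at least $3/4$, to $o_K$.

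Let $\cG$ be the finite group that acts by a tree automorphism on each of the $d$ copies and fixes $o_K$.
For $\gamma\in\cG$, let $D_\gamma$ give mass $P(\gamma x)$ to the instance $x$, with label $1$ at the anchor and label $0$ at the nodes.
It is realized by the preimages under $\gamma$ of the leaves $(1,\dots,1)$.
Let $\phi(\gamma,x)$ be the probability that $A(S;\rho)$ mislabels $x$ when $S\sim D_\gamma^n$.

Suppose that the true distribution is $D_\gamma$ and that the test instance is $x=\gamma^{-1}(i,a)$.
Let $g\in\cG$ act as $g_a$ on copy $i$ and trivially on the other copies.
By \eqref{eq:cheap}, $\TV(D_\gamma,D_{g\gamma})\le\eta/2$.
Couple $S\sim D_\gamma^n$ with $S'\sim D_{g\gamma}^n$, optimally and independently in each position.
By Proposition~\ref{prop:tools}(b), $\dist(S,S')>s$ has probability at most $e^{-n\eta^2/2}$.
So the adversary achieves error probability at least $\EE_g\,\phi(g\gamma,x)-e^{-n\eta^2/2}$ at $x$.
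At the anchor it leaves the sample unchanged.

Now let $\gamma$ be uniform in $\cG$.
For each value of $g$, the element $\gamma':=g\gamma$ is uniform too, and $\gamma^{-1}(i,a)=\gamma'^{-1}(i,a')$.
Therefore
\begin{align*}
\EE_\gamma\,\Rpriv_{n,s}(A,D_\gamma)+e^{-n\eta^2/2}
\ \ge\ \EE_{\gamma}\Big[\frac34\,\phi(\gamma,o_K)+\frac\eta4\sum_{i\in[d]}\sum_a\omega(a)\,\EE_{a'}\,\phi\big(\gamma,\gamma^{-1}(i,a')\big)\Big].
\end{align*}
All terms in the bracket refer to the same random output $h=A(S;\rho)$ with $S\sim D_\gamma^n$, so it suffices to bound the contribution of each fixed $h\in\cH_d$.
If $h$ belongs to the $K$th component, then $h\circ\gamma^{-1}$ is again given by one leaf in each copy.
By \eqref{eq:cover}, it contributes at least $\frac\eta4\,d\,2^{K-1}=d\eta2^K/8$.
Otherwise $h$ mislabels the anchor and contributes at least $3/4\ge d\eta2^K/8$.
Since $d\eta2^K/8\ge\frac{d\eta}{160}\log_2(1/(d\eta))$, some $D_\gamma$ satisfies the stated bound.
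\end{proof}

\end{document}
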